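# Bending Energy Replaces the Condition Number in Manifold-Based Signal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for recovering a signal near a $K$-dimensional manifold from random linear measurements depend on the volume $V$ and the condition number $1/\tau$ of the manifold. They deteriorate when the manifold has one sharp bend or comes close to itself, and they are void when it crosses itself. We show that $V$ and $\tau$ can be replaced by one scale-invariant number, the *bending energy* $\mathcal E$. This is the integral of the $K$th power of the curvature, normalized to equal 1 on a round sphere. On any compact immersed manifold, $O(\epsilon^{-2}(K+\log\mathcal E))$ Gaussian measurements give $(1+\epsilon)$-instance-optimal recovery in probability, and the dependence on $K$ and $\mathcal E$ is optimal. At any noise level, they also give a list of at most $C^K\mathcal E$ parameters, one of which is geodesically close to the best one. These results cannot come from stable embeddings: for $K\ge2$, a manifold with $\mathcal E$ arbitrarily close to 1 may admit no stable linear embedding in any lower dimension. The main tool is a bound on the volume and packing numbers of an immersed manifold inside a ball. It is linear in $\mathcal E$ and independent of the ambient dimension.

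**Keywords.** Manifolds, Compressive Sensing, instance optimality, parameter estimation, total curvature, Morse theory.

**AMS Subject Classification.** 53A07, 53C42, 60D05, 94A12.

## 1 Introduction

### 1.1 Manifold models and compressive measurements

Many families of signals in $\mathbb R^N$ are generated by a few continuous parameters, such as a delay or a camera position. Such a family traces out a $K$-dimensional manifold $\mathcal M$ with $K\ll N$. Suppose that a signal $x$ lies near $\mathcal M$ and that we observe $y=\Phi x+\eta$, where $\Phi$ is a random $M\times N$ matrix and $\eta$ is noise.

Wakin [1] studied the estimator that returns the point of $\mathcal M$ most consistent with $y$, both for recovering the signal and for estimating its parameter. His bounds, and their later refinements, rest on the fact that $\Phi$ nearly preserves all distances within $\mathcal M$. The number of measurements needed for this is controlled by the volume and the condition number of $\mathcal M$.

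### 1.2 Does recovery need the condition number?

The condition number plays two roles. It bounds the curvature at every point, and it keeps distant parts of the manifold apart. Wakin illustrates the second role with a horseshoe: a signal near one arm may be assigned to the other, which ruins the parameter estimate.

This mistake is mild in two respects. The signal estimate is still good, because the arms are close. Also, there are only two arms, and adding more requires more bending. We therefore ask whether the *total* amount of bending controls both problems, with no pointwise curvature bound and no self-avoidance.

It does, in every dimension. The logarithm of the bending energy bounds the number of measurements, and the energy itself bounds the number of arms.

### 1.3 Paper organization

Section 2 reviews earlier guarantees. Section 3 defines the energy and states our geometric theorem. Section 4 shows that the energy gives no deterministic guarantee. Section 5 gives the probabilistic guarantees and discusses their optimality, and Section 6 concludes. The proofs are in the appendices.

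Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,R)$ is a closed ball. We write $\omega_K$ for the volume of the unit $K$-ball and $s_K$ for that of the unit $K$-sphere; they satisfy $s_K\le4^K\omega_K$. The symbols $c,C,C_1,\dots$ denote positive absolute constants.

## 2 Earlier Guarantees

### 2.1 Stable embeddings

A closed submanifold has condition number $1/\tau$ if $\tau$ is the largest radius at which its open normal tube is embedded. The number $\tau$ is also called the reach. A matrix $\Phi$ is a *stable embedding* of $\mathcal M$ if

$$(1-\epsilon)\|z-z'\|\le\|\Phi z-\Phi z'\|\le(1+\epsilon)\|z-z'\|\qquad\text{for all } z,z'\in\mathcal M. \tag{1}$$

Baraniuk and Wakin [2] proved that random projections have this property. After the improvements in [3, 4, 5], it is known that a Gaussian matrix satisfies (1) with probability $1-\rho$ once

$$M\ge C\epsilon^{-2}\Big(K+\log\frac{V}{s_K\tau^K}+\log\frac2\rho\Big). \tag{2}$$

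Clarkson [6] was an early advocate of averaged curvature in this problem. His embedding theorem retains some worst-case information about the manifold and is asymptotic as $\epsilon\to0$.

### 2.2 Signal recovery and parameter estimation

Let $x^*$ be a point of $\mathcal M$ nearest to $x$, and let $\hat x$ be the estimate. For fixed $x$ and a random orthoprojector with enough rows, [1] shows that with high probability

$$\|x-\hat x\|\le(1+0.25\epsilon)\|x-x^*\|+(2+0.32\epsilon)\|\eta\|+\frac{\epsilon^2\tau}{936N}.$$

It also bounds the geodesic distance from $\hat x$ to $x^*$, provided that $1.16\|\eta\|+\|x-x^*\|\le\tau/5$. Eftekhari and Wakin [3] prove bounds of the same kind for Gaussian matrices, with a number of measurements that depends on $V$ and $\tau$ but not on $N$.

### 2.3 Nearest neighbors in doubling sets

Indyk and Naor [7] showed that a guarantee for one fixed $x$ need not come from (1). If a set has doubling constant $\lambda$, then $O(\epsilon^{-2}\log(2/\epsilon)\log(2/\rho)\log\lambda)$ Gaussian measurements preserve the nearest neighbor of a fixed query up to a factor $1+\epsilon$.

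Our probabilistic argument follows their plan of treating near and far points separately, and their result already has no additive term. Our main contribution is geometric: a single curvature integral controls the packing numbers of a manifold at all locations and scales.

## 3 Manifolds of Bounded Bending Energy

### 3.1 The model

Let $\Theta$ be a compact smooth manifold of dimension $K\ge1$. It may be disconnected and may have a boundary. Let $f:\Theta\to\mathbb R^N$ be a smooth immersion, not necessarily injective, and put $\mathcal M=f(\Theta)$. We give $\Theta$ the induced metric and write $d_{\mathcal M}$ for its geodesic distance, which is infinite between components.

Let $A$ be the second fundamental form of $f$, let $H$ be its trace, and put
$$\kappa(\theta)=\max_{\|u\|=1}\|A_\theta(u,u)\|.$$
Thus $\kappa(\theta)$ is the largest curvature of a geodesic through $\theta$. Let $\kappa_\partial$ be the same quantity for the immersion $f|_{\partial\Theta}$ into $\mathbb R^N$.

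**Definition 1.** The *bending energy* of $f$ is
$$\mathcal E=\frac1{s_K}\int_\Theta\kappa^K+\frac1{s_{K-1}}\int_{\partial\Theta}\kappa_\partial^{K-1}.$$
For $K=1$, the second term is half the number of endpoints.

The energy is unchanged by dilations. Every closed immersed $k$-manifold satisfies $\int\|H/k\|^k\ge s_k$ [8]. Applying this to each component of $\Theta$, or to its boundary, gives

$$1\le\#\{\text{components of }\Theta\}\le\mathcal E. \tag{3}$$

A closed submanifold has $\kappa\le1/\tau$, and so

$$\mathcal E\le\frac{V}{s_K\tau^K}. \tag{4}$$

The gap in (4) can be arbitrarily large. An ellipse with semi-axes $1$ and $a<1$ has $V/\tau\ge4/a^2$ but $\mathcal E=1$. Similarly, a convex horseshoe with parallel arms has $\mathcal E=3/2$, however close the arms are.

For an example with $K=2$, take a closed curve of unit-norm signals, other than a great circle, and allow an unknown amplitude in $[a,1]$. As $a\to0$, the quantity $V\max\kappa^2$ grows like $a^{-2}$, while $\mathcal E$ grows like $\log(1/a)$.

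### 3.2 Volume and packing at every scale

**Theorem 1.** *Let $x\in\mathbb R^N$ and $0<r\le R$.*

*(a) The volume of $f^{-1}(B(x,R))$ is at most $C_1^K\,\mathcal E\,\omega_KR^K$.*

*(b) A subset of $f^{-1}(B(x,R))$ whose pairwise geodesic distances exceed $r$ has at most $\mathcal E\,(C_1R/r)^K$ points.*

**Proof:** See Appendix A.

Since $f$ does not increase distances, (b) also bounds the Euclidean packing and covering numbers of $\mathcal M\cap B(x,R)$. A union of nearly coincident spheres shows that the linear dependence on $\mathcal E$ cannot be improved.

Part (a) is classical for curves (see [9]). For closed surfaces it follows from the work of Li and Yau [10] and Simon [11]. We know of no earlier version for $K\ge3$ that is linear in the energy with a constant independent of $N$. The form $C_1^K$ of the constant is what keeps the number of measurements linear in $K$.

The proof combines three earlier ideas. As in [10], we move the manifold conformally into a sphere. As in Chern and Lashof [12], we count critical points of random height functions. As in Pinkall [13], we control saddle points by the trace-free curvature, whose integral is conformally invariant. We then observe that, inside a sphere, large volume forces many local minima, and many minima force many saddles. Part (b) also uses a dichotomy between volume and curvature of the kind found in Topping [14].

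### 3.3 The estimators

In Section 5, as in [3], $\Phi$ has independent $N(0,1/M)$ entries. The signal $x\in\mathbb R^N$ and a noise level $\sigma\ge0$ are fixed before $\Phi$ is drawn. We observe $y=\Phi x+\eta$, where $\|\eta\|\le\sigma$ and $\eta$ may depend on $\Phi$. Let

$$\hat x\in\arg\min_{z\in\mathcal M}\|y-\Phi z\|,\qquad \theta^*\in\arg\min_{\theta\in\Theta}\|x-f(\theta)\|,\qquad x^*=f(\theta^*).$$

The minimizers need not be unique. Each guarantee below holds simultaneously for all such $\eta$ and all choices of minimizers.

## 4 No Deterministic Instance-Optimal Bound

A stable embedding by an orthoprojector gives a bound for all $x$ at once, with a factor of order $\sqrt{N/M}$ [1]. Bounded energy gives no such bound, even when the matrix and the decoder are designed for the manifold.

**Theorem 2.** *Let $2\le K<N$ and $0<\alpha<1/4$. There is a smoothly embedded $K$-sphere $\mathcal M\subset\mathbb R^N$, with $0\in\mathcal M$ and $\mathcal E\le1+\alpha$, such that every matrix $\Phi$ with $M<N$ rows has the following properties.*

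*(a) Condition (1) fails for $\epsilon=1/2$, even when restricted to $z'=0$.*

*(b) For every decoder $\Delta:\mathbb R^M\to\mathbb R^N$, some $x$ satisfies $\|x-\Delta(\Phi x)\|>\alpha^{-1}\|x-x^*\|$.*

**Proof:** See Appendix B.

By (a), even the distances from a single point of $\mathcal M$ may be impossible to preserve. Nevertheless, the next section shows that $O(K)$ measurements recover any fixed signal near this manifold with high probability.

## 5 Probabilistic Instance-Optimal Bounds

### 5.1 Signal recovery

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\rho<1$, and suppose that*
$$M\ge C_2\,\epsilon^{-2}\Big(K+\log\mathcal E+\log\frac2\rho\Big). \tag{5}$$
*Then, with probability at least $1-\rho$,*
$$\|x-\hat x\|\le(1+\epsilon)\|x-x^*\|+(2+\epsilon)\sigma.$$

**Proof:** See Appendix C.

By (4), requirement (5) never exceeds (2) by more than an absolute factor. It can be smaller by an arbitrarily large factor, and it remains finite when the manifold crosses itself.

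The energy also controls the error when there are too few measurements for (5).

**Theorem 4.** *Let $M\ge K+1$ and $t\ge1$. With probability at least $1-C_3^M\,\mathcal E\,t^{-(M-K)}$,*
$$\|x-\hat x\|\le t\,\big(\|x-x^*\|+\sigma\big).$$

**Proof:** See Appendix C.

### 5.2 Parameter estimation

Without self-avoidance, no single parameter estimate can be reliable. We therefore return a list. Put
$$\delta=2\|y-\Phi\hat x\|+4\sigma,$$
and let $\mathcal L$ be any maximal subset of $f^{-1}(B(\hat x,3\delta))$ whose pairwise geodesic distances exceed $\delta/7$. This construction uses the noise level but not the model error $\|x-x^*\|$.

**Theorem 5.** *The list $\mathcal L$ has at most $(21C_1)^K\mathcal E$ elements. If (5) holds with $\epsilon=1$, then with probability at least $1-\rho$,*
$$\min_{\theta\in\mathcal L}d_{\mathcal M}(\theta,\theta^*)\le\|x-x^*\|+\sigma.$$

**Proof:** See Appendix D.

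The geodesic bound of [1] applies while the errors are small compared with $\tau$. Theorem 5 describes what happens past that threshold. The estimate may cross to another arm, but the number of candidates is bounded independently of both the noise and the model error.

The factor $\mathcal E$ is necessary. Take the $n$ spheres $S^K\times\{e_i\}\subset\mathbb R^{K+1}\times\mathbb R^n$, so that $\mathcal E=n$, and let $\sigma=2$. For fixed $u\in S^K$, the signals $(u,e_i)$ with noise $-\Phi(0,e_i)$ all give the same $y$. Each of these noise vectors has norm at most $\sigma$ with probability at least $3/4$. Any list with the guarantee above for $\rho=1/4$ therefore meets each sphere with probability at least $1/2$. Its expected length is at least $\mathcal E/2$.

### 5.3 Optimality

A *method* for $\mathcal M$ is any distribution of $M\times N$ matrices, together with any measurable decoder, that achieves $\|x-\hat x\|\le2\|x-x^*\|$ with probability at least $9/10$ for each $x$ when there is no noise.

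Besides $\mathcal E$, another natural measure of total bending is the *total absolute curvature* of Chern and Lashof [12]. For a closed manifold, it is the expected number of critical points of a random linear function. Its smallest possible value is 2, and for closed curves it equals $2\mathcal E$.

**Theorem 6.** *Let $K,n\ge1$ and $\alpha>0$. For $N$ large enough, each of the following holds for some closed embedded $K$-manifold in $\mathbb R^N$.*

*(a) Given $M>K$ and $t\ge1$, the manifold has $\mathcal E=n+1$, and for some $x$ and $\eta=0$ the estimator of Section 3.3 satisfies*
$$\mathbb P\big(\|x-\hat x\|>t\|x-x^*\|\big)\ge\tfrac1{12}\min\{1,\ n(6t)^{-(M-K)}\}.$$

*(b) The manifold has $\mathcal E=n$, and every method needs $M\ge c(K+\log n)$.*

*(c) Given $0<p<K$, both $V$ and $\int\kappa^p$ are at most $s_K+\alpha$, yet every method needs $M\ge c\log n$.*

*(d) If $K\ge2$, the total absolute curvature is at most $2+\alpha$, yet every method needs $M\ge c\log n$.*

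**Proof:** See Appendix E.

Thus Theorem 4 is sharp up to a factor $C^M$, and the term $K+\log\mathcal E$ in Theorem 3 is optimal among all methods. Neither a lower power of the curvature nor, for $K\ge2$, the total absolute curvature can take the place of $\mathcal E$.

## 6 Conclusions and Future Work

Recovering a fixed signal requires neither a pointwise curvature bound nor self-avoidance. One scale-invariant integral controls the number of measurements, the tail of the error, and the ambiguity of the parameter. It does so even when no stable embedding exists.

Our bounds are optimal over the class of manifolds with a given energy, not for each manifold. For example, a flattened ellipsoid in a three-dimensional subspace has large energy but needs only three measurements. We have also not determined whether the factor $C^K$ in the list size is needed, and we have not addressed the cost of computing $\hat x$ or $\mathcal L$.

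## Appendix A. Proof of Theorem 1

By translating and dilating, assume that $x=0$ and $R=1$. The inverse stereographic projection
$$\psi(z)=\frac{(2z,\ \|z\|^2-1)}{1+\|z\|^2}\in S^N\subset\mathbb R^{N+1}$$
is conformal. Its scale factor $\lambda(z)=2/(1+\|z\|^2)$ is at least 1 on $B(0,1)$. Put $g=\psi\circ f$. For part (a), it suffices to show that

$$\operatorname{vol}_g(\Theta)\le C^Ks_K\,\mathcal E. \tag{6}$$

**Step 1: curves.** Let $\gamma$ be a compact immersed unit-speed curve, possibly with several components, and put $\gamma^\perp=\gamma-\langle\gamma,\gamma'\rangle\gamma'$. The spherical curve $(1,\gamma)/\|(1,\gamma)\|$ has speed
$$q=\frac{\sqrt{1+\|\gamma^\perp\|^2}}{1+\|\gamma\|^2}.$$

By Crofton's formula, the length of a spherical curve is $\pi$ times the expected number of zeros along it of a standard Gaussian linear function. By Rolle's theorem, the number of zeros of $\xi_0+\langle\xi,\gamma\rangle$ is at most the number of zeros of $\langle\xi,\gamma'\rangle$ plus the number of components that are arcs. The spherical curve $\gamma'$ has length $\int\kappa$. Hence
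$$\int q\le\int\kappa+\pi\,\#\{\text{arcs}\}\le2\pi\mathcal E(\gamma).$$
Since $\lambda\le2q$, this proves (6) for $K=1$.

We also need the total curvature of $\psi\circ\gamma$. Its geodesic curvature $k_S$ in $S^N$ satisfies
$$\lambda k_S=\|\gamma''-(\nabla\log\lambda)^\perp\|\le\kappa+\lambda\|\gamma^\perp\|.$$
Its total curvature in $\mathbb R^{N+1}$ is therefore

$$\int\lambda\sqrt{1+k_S^2}\le\int(\kappa+2q)\le6\pi\mathcal E(\gamma). \tag{7}$$

**Step 2: critical points of index one.** Now let $K\ge2$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^{N+1}$, and put $h=\langle\xi,g\rangle$. Let $Z$ be the interior or the boundary of $\Theta$, and let $k=\dim Z$.

A point is critical for $h|_Z$ exactly when $\xi$ is normal there. The Hessian is then $A_\xi=\langle\xi,A^g\rangle$, where $A^g$ is the second fundamental form of $g|_Z$ in $\mathbb R^{N+1}$. The map $(\theta,\xi)\mapsto\xi$ on the normal bundle has Jacobian $|\det A_\xi|$. By the area formula, the number $n_i(Z)$ of critical points of index $i$ satisfies

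$$\mathbb E\,n_i(Z)=(2\pi)^{-k/2}\int_Z\mathbb E\big[|\det A_\xi|\,\mathbf 1\{\operatorname{index}A_\xi=i\}\big]\,d\mathrm{vol}_g. \tag{8}$$

We will use the following identity for a standard normal variable $\zeta$:

$$(2\pi)^{-k/2}\,\mathbb E\,\zeta_+^k=1/s_k. \tag{9}$$

Suppose that $k\ge2$. Write $A_\xi=aI+B$ with $B$ trace-free, and let $b$ be the operator norm of $B$. For an immersion of $Z$, put
$$\kappa^\circ=\max_{\|u\|=1}\|A(u,u)-H/k\|\le2\kappa.$$
The trace-free second fundamental form is conformally invariant, and $S^N$ is totally umbilic. So $\kappa^\circ_g=\kappa^\circ_f/\lambda$, and the measure $(\kappa^\circ)^k\,d\mathrm{vol}$ is the same for $f$ and $g$.

Choose a $1/4$-net of the unit tangent sphere with at most $9^k$ points. Then $b\le2\max|B(u,u)|$, with the maximum taken over the net. Each $B(u,u)$ is a centered Gaussian with standard deviation at most $\kappa_g^\circ$. Thus $\mathbb E\,b^k\le2\cdot18^k(\kappa^\circ_g)^k\,\mathbb E\,\zeta_+^k$, and (9) gives

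$$(2\pi)^{-k/2}\int_Z\mathbb E\,b^k\,d\mathrm{vol}_g\le2\cdot36^k\mathcal E\le72^K\mathcal E. \tag{10}$$

If $A_\xi$ is nonsingular and has index 1, it has eigenvalues of both signs. Then $|a|\le b$, so $|\det A_\xi|\le(2b)^k$. By (8) and (10),

$$\mathbb E\,n_1(Z)\le144^K\mathcal E. \tag{11}$$

If $k=1$, then $Z$ is the boundary of a surface. The expected number of all its critical points is its total curvature under $g$ divided by $\pi$. This is at most $6\mathcal E$ by (7), so (11) holds in this case too.

**Step 3: minima and volume.** By Sard's theorem, almost surely $h$ is a Morse function on the interior and on the boundary, and $dh\neq0$ at boundary points. Then $\Theta$ has the homotopy type of a cell complex with one $i$-cell for each interior critical point of index $i$, and one for each boundary critical point of index $i$ at which $\nabla h$ points inward [15].

A graph has at most as many vertices as edges plus components. Applying this to the 1-skeleton, and using (3) and (11), we obtain
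$$\mathbb E\,n_0(\operatorname{int}\Theta)\le(1+2\cdot144^K)\,\mathcal E.$$

Since $g$ takes values in the unit sphere, $\langle A^g(u,u),g\rangle=-1$ for unit tangent vectors $u$. Hence $a=\langle\xi,H^g/K\rangle$ is a centered Gaussian of variance at least 1. When $a>b$, the matrix $A_\xi$ has index 0 and determinant at least $(a-b)^K$. Also
$$a_+^K\le2^K\big((a-b)_+^K+b^K\big).$$
Combining these facts with (8), (9) and (10) gives
$$\frac{\operatorname{vol}_g(\Theta)}{s_K}\le(2\pi)^{-K/2}\int_\Theta\mathbb E\,a_+^K\,d\mathrm{vol}_g\le2^K\big(\mathbb E\,n_0(\operatorname{int}\Theta)+72^K\mathcal E\big).$$
This proves (6), and with it part (a).

**Step 4: every geodesic ball contains volume or energy.** We return to the metric induced by $f$. Let $D(r)$ be an open geodesic ball whose center is farther than $r$ from $\partial\Theta$. We claim that

$$r^{-K}\operatorname{vol}D(r)+\int_{D(r)}\kappa^K\ge6^{-K}\omega_K. \tag{12}$$

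For $K=1$, either $D(r)$ has length $2r$, or it is a closed curve and has total curvature at least $2\pi$. So let $K\ge2$.

Brendle's logarithmic Sobolev inequality [16] states that, on a closed $K$-dimensional Euclidean submanifold of any codimension, a positive smooth $u$ with $\int u^2=1$ satisfies
$$\int u^2\log u^2+K+\frac K2\log(4\pi)\le Q,\qquad Q:=\int\big(4\|\nabla u\|^2+u^2\|H\|^2\big).$$

By approximation, it holds for Lipschitz $u$. It also holds on $\Theta$ when $u$ is supported in the interior. To see this, extend $f$ smoothly from a neighborhood of the support to the double of $\Theta$. Append a small multiple of an embedding of the double, and let that multiple tend to zero.

Suppose that $u$ vanishes outside a set of volume $W$. Jensen's inequality gives $\int u^2\log u^2\ge-\log W$. Dilating the immersion by $t^{-1/2}$ gives, for every $t>0$,
$$-\log W+K+\tfrac K2\log(4\pi t)\le tQ.$$
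Choosing $t=K/(2Q)$ yields $Q\ge2\pi eKW^{-2/K}$. Since $\omega_K^{2/K}\le2\pi e/K$, we obtain, with no normalization on $u$,

$$K^2\Big(\frac{\omega_K}W\Big)^{2/K}\int u^2\le\int\big(4\|\nabla u\|^2+u^2\|H\|^2\big). \tag{13}$$

Suppose that (12) fails. Put $W=\operatorname{vol}D(r)$, $v(r)=W/(\omega_Kr^K)$ and $r'=(1-\frac1{2K})r$. Then
$$v(r)\le6^{-K}\qquad\text{and}\qquad\int_{D(r)}\kappa^K\le6^{-K}\omega_K. \tag{14}$$

Take $0\le u\le1$ equal to 1 on $D(r')$ and to 0 outside $D(r)$, with $\|\nabla u\|\le2K/r$. Using (13), $\|H\|\le K\kappa$ and Hölder's inequality, we find
$$\operatorname{vol}D(r')\le W\Big(16\,v(r)^{2/K}+\frac1{36}\Big)\le\frac W2.$$
Since $(r')^K\ge r^K/2$, it follows that $v(r')\le v(r)$. Thus (14) holds with $r'$ in place of $r$. Iterating contradicts the fact that $v$ tends to 1 as the radius tends to zero. This proves (12).

**Step 5: packing.** Consider a set as in part (b), now for general $x$ and $R$. Around those of its points that are farther than $r/4$ from $\partial\Theta$, the geodesic balls of radius $r/4$ are disjoint and lie in $f^{-1}(B(x,2R))$. By (12) and part (a), the number of these points is at most
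$$\frac{6^K}{\omega_K}\Big((4/r)^K\operatorname{vol}f^{-1}(B(x,2R))+s_K\mathcal E\Big)\le\mathcal E\,(CR/r)^K.$$
This proves (b) for closed manifolds.

Move each remaining point to a nearest boundary point. The resulting points lie in $f^{-1}(B(x,2R))$. They are more than $r/2$ apart in $\Theta$, and hence in $\partial\Theta$. If $K\ge2$, the closed case applied to $\partial\Theta$ bounds their number by $\mathcal E(4CR/r)^{K-1}$. If $K=1$, there are at most $2\mathcal E$ of them. ∎

## Appendix B. Proof of Theorem 2

Let $S$ be a round unit $K$-sphere through 0, with $e_1$ tangent to it there. Choose a smooth path $Q:\mathbb R\to SO(N)$, equal to $I$ outside $[-2,-1]$, such that every unit vector is within $\alpha/2$ of $Q(t)e_1$ for some $t\in[-2,-1]$. For small $a>0$, define
$$\Psi(z)=Q(a\log\|z\|)\,z,\qquad\Psi(0)=0,\qquad\mathcal M=\Psi(S).$$

The map $\Psi$ rotates each sphere centered at the origin. It is a diffeomorphism, and it is the identity outside the shell $e^{-2/a}\le\|z\|\le e^{-1/a}$. In that shell, $D\Psi=Q+O(a)$ and $D^2\Psi=O(a/\|z\|)$, with constants independent of $a$. There the immersion $\Psi|_S$ has bounded volume distortion and $\kappa=O(1+a/\|z\|)$. Consequently,
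$$\mathcal E\le1+O\Big(\int_{e^{-2/a}}^{e^{-1/a}}(1+a^Kr^{-K})\,r^{K-1}\,dr\Big)=1+O(e^{-K/a}+a^{K-1}).$$
Since $K\ge2$, this is at most $1+\alpha$ for small $a$.

For each $t\in[-2,-1]$, the sphere $S$ contains a point $z$ with $\|z\|=e^{t/a}$ and $z/\|z\|=e_1+O(e^{-1/a})$. So, for small $a$, every unit vector is at distance less than $\alpha$ from the direction of a nonzero point of $\mathcal M$.

Given $\Phi$, choose a unit vector $w\in\ker\Phi$ and a nonzero $z\in\mathcal M$ whose direction is at distance less than $\alpha$ from $w$.

If the upper bound in (1) holds with $z'=0$ and $\epsilon=1/2$, then $\|\Phi\|\le3/2+\alpha\|\Phi\|$, so $\|\Phi\|<2$. Hence $\|\Phi z\|\le2\alpha\|z\|<\|z\|/2$, and the lower bound fails. This proves (a).

For (b), take $x=0$ if $\Delta(0)\ne0$. Otherwise take $x=\|z\|w$. Its error is $\|z\|$, while $\|x-x^*\|\le\|x-z\|<\alpha\|z\|$. ∎

## Appendix C. Proofs of Theorems 3 and 4

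Translate so that $x=0$. Every minimizer $\hat x$ satisfies

$$\|\Phi\hat x\|\le\|\Phi x^*\|+2\sigma. \tag{15}$$

**Proof of Theorem 4.** Fix any $s>0$ with $s\ge\|x^*\|+\sigma$. Call $z\in\mathcal M$ *admissible* if $\|\Phi z\|\le\|\Phi x^*\|+2s$. For $R\ge6s$, we bound the probability that the shell
$$S=\{z\in\mathcal M:R\le\|z\|\le2R\}$$
contains an admissible point.

For $k\ge0$, let $\mathcal N_k$ be a maximal subset of $S$ whose pairwise Euclidean distances exceed $2^{-k}s$. By Theorem 1,
$$\#\mathcal N_k\le n2^{kK},\qquad n:=\mathcal E(2C_1R/s)^K.$$
For $k\ge1$, assign to each point of $\mathcal N_k$ a parent in $\mathcal N_{k-1}$ within distance $2^{1-k}s$. For $v\in\mathcal N_0$, let $S_v$ be the closure of the set consisting of $v$ and its descendants. These sets cover $S$, and $S_v\subset B(v,2s)$.

Let $P_v$ be the orthogonal projection onto $v^\perp$, and put
$$W_v=2s+\|\Phi P_vx^*\|+\sup_{z\in S_v}\|\Phi P_v(z-v)\|.$$
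Since $\Phi$ is Gaussian, $W_v$ is independent of $\Phi v$. For $z\in S_v$, we can write
$$z=(1+a)v+P_v(z-v),\qquad x^*=a'v+P_vx^*,$$
with $|a|\le1/3$ and $|a'|\le1/6$. So if $S_v$ contains an admissible point, then $\|\Phi v\|\le2W_v$.

Bounding the Gaussian density by its maximum gives $\mathbb P(\|\Phi v\|\le u\|v\|)\le(\sqrt e\,u)^M$. Since $\|v\|\ge R$ and $W_v\ge s$, the probability in question is at most

$$\Big(\frac{2\sqrt e}R\Big)^M\sum_v\mathbb E\,W_v^M\le\Big(\frac{2\sqrt e}{Rs}\Big)^M\sum_v\mathbb E\,W_v^{2M}. \tag{16}$$

For a fixed vector $w$, the moments of the chi-squared distribution give $(\mathbb E\|\Phi w\|^{2M})^{1/(2M)}\le\sqrt3\,\|w\|$. The supremum in $W_v$ is at most the sum, over levels $k$, of the largest increment from parent to child at that level. We bound this largest increment by the $\ell_{2M}$ norm of all level-$k$ increments below $v$. Each point of $\mathcal N_k$ has exactly one ancestor in $\mathcal N_0$. Minkowski's inequality and $K\le M$ therefore give
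$$\Big(\sum_v\mathbb E\,W_v^{2M}\Big)^{1/(2M)}\le s\,n^{1/(2M)}\Big(2+\sqrt3+\sqrt3\sum_{k\ge1}2^{1-k}\,2^{kK/(2M)}\Big)\le13\,s\,n^{1/(2M)}.$$

Thus (16) is at most $\mathcal E\,(2C_1)^K\,560^M\,(s/R)^{M-K}$. For $t\ge6$, sum this over $R=2^jts$ with $j\ge0$. With probability at least $1-C_3^M\mathcal E\,t^{-(M-K)}$, no admissible point has norm above $ts$. For $t<6$, this statement is trivial once $C_3\ge6$.

By (15), every $\hat x$ is admissible. If $\|x^*\|+\sigma>0$, take $s$ equal to this number. Otherwise take $s=u/t$, let $t\to\infty$, and then let $u\to0$. This shows that $\hat x=x$ almost surely. ∎

**Proof of Theorem 3.** Put $s=\|x^*\|+\sigma$. By the last paragraph, we may assume that $s>0$.

Let $t_0=(eC_3)^2$ and $T=\mathcal M\cap B(0,t_0s)$, so that $x^*\in T$. For $C_2$ large, (5) implies $M\ge2K$. By Theorem 4, every $\hat x$ lies in $T$, except with probability at most $\mathcal Ee^{-M}\le\rho/2$.

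By Theorem 1, for $0<u\le1$ the set $T$ is covered by $\mathcal E(C_1/u)^K$ balls of radius $ut_0s$. Dudley's entropy integral then bounds its Gaussian width:
$$w(T):=\mathbb E\sup_{z\in T}\langle\xi,z\rangle\le Cs\sqrt{K+\log\mathcal E}.$$

The matrix deviation inequality [17] states that, for any bounded set $T$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in T}\big|\|\Phi z\|-\|z\|\big|\le\frac C{\sqrt M}\Big(w(T)+u\sup_{z\in T}\|z\|\Big).$$
Take $u^2=\log(4/\rho)$. By (5), except with probability at most $\rho/2$,

$$\big|\|\Phi z\|-\|z\|\big|\le\epsilon s/2\qquad\text{for all }z\in T. \tag{17}$$

On the intersection of the two events, (15) and (17) give
$$\|\hat x\|\le\|\Phi x^*\|+2\sigma+\epsilon s/2\le\|x^*\|+2\sigma+\epsilon s.$$
This is the claimed bound. ∎

## Appendix D. Proof of Theorem 5

If $\delta>0$, the size bound is Theorem 1(b) with $R=3\delta$ and $r=\delta/7$. If $\delta=0$, apply Theorem 1(b) to the finite set $f^{-1}(\hat x)$, with $R=r$ small.

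Put $s=\|x-x^*\|+\sigma$. If $s=0$, then almost surely $\hat x=x$ and $\delta=0$, so $\theta^*\in\mathcal L$. Otherwise, work on the event in the proof of Theorem 3 with $\epsilon=1$. By (17),
$$\|y-\Phi\hat x\|\ge\|x-\hat x\|-s/2-\sigma\ge s/2-2\sigma$$
and
$$\|y-\Phi\hat x\|\le\|\Phi(x-x^*)\|+\sigma\le3s/2.$$
Hence $s\le\delta\le7s$.

Theorem 3 gives $\|f(\theta^*)-\hat x\|\le3s\le3\delta$. By maximality, $\mathcal L$ contains a point within geodesic distance $\delta/7\le s$ of $\theta^*$. ∎

## Appendix E. Proof of Theorem 6

**Part (a).** Take $x=0$ and mutually orthogonal subspaces $U_0,\dots,U_n$ of dimension $K+1$. For $i\ge1$, let $S_i$ be the sphere of radius $2t$ about 0 in $U_i$. Let $S_0\subset U_0$ be a small $K$-sphere centered at a unit vector $e$. The union of these spheres has $\mathcal E=n+1$, and $\|x^*\|\le1$.

The Paley–Zygmund inequality gives $\mathbb P(\|\Phi e\|>1/2)\ge3/16$. So if $S_0$ is small enough, then $\min_{S_0}\|\Phi z\|>1/2$ with probability at least $1/6$.

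The least singular value of $\Phi|_{U_i}$ is at most the distance from its last column to the span of the others. This distance is distributed as $M^{-1/2}$ times the norm of $M-K$ independent standard normal variables. Each of these lies in $[-\frac1{4t},\frac1{4t}]$ with probability at least $1/(6t)$. Hence, for $i\ge1$,
$$\mathbb P\big(\min_{S_i}\|\Phi z\|\le1/2\big)\ge p:=(6t)^{-(M-K)}.$$

These $n+1$ events are independent. If the event for $S_0$ and at least one other occur, then $\|\hat x\|=2t$. The claim follows from $1-(1-p)^n\ge\frac12\min\{1,np\}$.

**A lower bound for the remaining parts.** We claim that if $\mathcal M$ contains orthonormal vectors $e_1,\dots,e_n$, then every method needs $M\ge c\log n$. The proof is the channel capacity argument of Price and Woodruff [18].

Let $x=e_I+\xi$, where $I$ is uniform and $\xi$ is an independent Gaussian vector in the span of the $e_i$, with variance $1/(250n)$ per coordinate. By Markov's inequality, $\|\xi\|<1/5$ with probability at least $9/10$. With probability at least $4/5$, the method therefore returns a point within $3/5<1/\sqrt2$ of $e_I$, and this point determines $I$.

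Given $\Phi$, the measurements are equivalent to $Px$, where $P$ is an orthogonal projection of rank $m\le M$ in that span. Since $\mathbb E\|Pe_I\|^2=m/n$, they carry at most $\frac m2\log251$ nats of information about $I$. Fano's inequality gives
$$\tfrac45\log n-\log2\le\tfrac M2\log251.$$
Every method also needs $M\ge1$, and the claim follows.

**Part (b).** Take $n$ disjoint round $K$-spheres, one through each $e_i$. It remains to show that $M\ge K$.

By Fubini's theorem, some $\Phi$ allows exact recovery on a subset of positive measure of one sphere, and so is injective on that subset. If $M<K$, then $\ker\Phi$ contains a 2-plane parallel to the affine hull of the sphere. Rotations in this plane about the center preserve both the sphere and the measurements. A set of positive measure contains two points of some orbit, which contradicts injectivity.

**Part (c).** Give the spheres in part (b) radius $r$, and add a disjoint unit sphere. Then $V=s_K(1+nr^K)$ and $\int\kappa^p=s_K(1+nr^{K-p})$. Take $r$ small.

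**Part (d).** We use the classical device of stretching one coordinate to reduce total absolute curvature. Since $K\ge2$, we can choose distinct points $a_1,\dots,a_n\in S^{K-1}$. For $u\in\mathbb R^K$, let $F(u)$ be the vector of all monomials in $u$ of degree at most $n$. By polynomial interpolation, the vectors $F(a_i)$ are linearly independent. After composing $F$ with an invertible linear map, we may assume that $F(a_i)=e_i$.

For $(u,h)\in S^K\subset\mathbb R^K\times\mathbb R$ and an integer $j\ge1$, put
$$f_j(u,h)=(F(u),\,jh).$$
This is an embedding whose image contains $n$ orthonormal vectors.

For almost every $\xi=(\xi',\xi_0)$, all the functions $\langle\xi,f_j\rangle$ are Morse functions. Moreover, $\langle\xi,f_j\rangle/(j\xi_0)\to h$ in $C^2$, so for large $j$ they have exactly two critical points. By Bézout's theorem, their numbers of critical points are bounded independently of $j$ and $\xi$. Bounded convergence shows that the total absolute curvature of $f_j$ tends to 2. ∎

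## References

1. M. B. Wakin, Manifold-based signal recovery and parameter estimation from compressive measurements, arXiv:1002.1247, 2010.
2. R. G. Baraniuk and M. B. Wakin, Random projections of smooth manifolds, *Found. Comput. Math.* 9, 2009.
3. A. Eftekhari and M. B. Wakin, New analysis of manifold embeddings and signal recovery from compressive measurements, *Appl. Comput. Harmon. Anal.* 39, 2015.
4. S. Dirksen, Dimensionality reduction with subgaussian matrices: a unified theory, *Found. Comput. Math.* 16, 2016.
5. M. A. Iwen, B. Schmidt and A. Tavakoli, On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary, arXiv:2110.04193.
6. K. L. Clarkson, Tighter bounds for random projections of manifolds, *Proc. Symposium on Computational Geometry*, 2008.
7. P. Indyk and A. Naor, Nearest-neighbor-preserving embeddings, *ACM Trans. Algorithms* 3, 2007.
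8. B.-Y. Chen, On a theorem of Fenchel–Borsuk–Willmore–Chern–Lashof, *Math. Ann.* 194, 1971.
9. T. Ekholm, B. White and D. Wienholtz, Embeddedness of minimal surfaces with total boundary curvature at most $4\pi$, *Ann. of Math.* 155, 2002.
10. P. Li and S.-T. Yau, A new conformal invariant and its applications to the Willmore conjecture and the first eigenvalue of compact surfaces, *Invent. Math.* 69, 1982.
11. L. Simon, Existence of surfaces minimizing the Willmore functional, *Comm. Anal. Geom.* 1, 1993.
12. S.-S. Chern and R. K. Lashof, On the total curvature of immersed manifolds, *Amer. J. Math.* 79, 1957.
13. U. Pinkall, Inequalities of Willmore type for submanifolds, *Math. Z.* 193, 1986.
14. P. Topping, Relating diameter and mean curvature for submanifolds of Euclidean space, *Comment. Math. Helv.* 83, 2008.
15. D. Braess, Morse-Theorie für berandete Mannigfaltigkeiten, *Math. Ann.* 208, 1974.
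16. S. Brendle, The logarithmic Sobolev inequality for a submanifold in Euclidean space, *Comm. Pure Appl. Math.* 75, 2022; arXiv:1908.10360, Theorem 1.
17. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, 2017.
18. E. Price and D. P. Woodruff, $(1+\epsilon)$-approximate sparse recovery, *Proc. IEEE FOCS*, 2011.
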